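# Limits of stable encoding for lossy compression using multilayer perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossy compression of unbiased Boolean messages by tree-like multilayer perceptrons with binary weights and Gaussian inputs. The number $K$ of hidden units is arbitrary, but fixed as the codeword length $N$ grows. An encoder is called stable if, up to a squared error $o(N)$, it is an $o(\sqrt N)$-Lipschitz function of the inputs. We prove that with Boolean hidden units every stable encoder needs a rate of at least $1+c$ times the rate distortion function. The constant $c>0$ does not depend on $K$, the transfer functions, the output function or the distortion. Exhaustive search, in contrast, attains the Shannon bound on a parity tree. For hidden units with $B$ output values, we prove that the smallest relative excess rate over all such networks and stable encoders lies between $c/(B^2\ln^4B)$ and $C\ln B/B^2$.

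## I. INTRODUCTION

Statistical mechanics has supplied several constructions for lossy compression [1,2], among them sparse matrix codes [3] and the nonmonotonic perceptron [4]. In these schemes the decoder is a simple random map, and the encoder has to search for a good codeword. Mimura and Okada [5] proposed tree-like multilayer perceptrons as decoders. Their replica calculation indicates that a parity tree attains the Shannon bound under exhaustive search. They asked how well efficient encoders perform, and how this depends on the number of hidden units. Further trees were analyzed in Ref. [6], but belief propagation has fallen short of the bound on perceptron codes [7,8]. Efficient optimal codes do exist in other families [9]. The question is whether any choice of network makes the perceptron family one of them.

The difficulty of training a binary perceptron is usually attributed to its frozen, isolated solutions [10]. Rigorous barriers are known for stable algorithms [11,12], and Huang and Sellke found exact thresholds for Lipschitz algorithms in spin glasses, including multi-species spherical ones [13]. Closest to this work, Huang, Sellke and Sun [14] characterized the performance of Lipschitz algorithms on a perceptron by a stochastic control problem; see also Ref. [15]. Such results give a threshold for a given model. They leave open whether the gap to the Shannon bound vanishes along a sequence of larger and better designed networks.

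We answer this question for stable encoders on trees with binary weights, Gaussian inputs and any fixed number of hidden units. With Boolean hidden units the gap is bounded below by an absolute constant, whatever is built on top of them. With $B$-valued hidden units the optimal gap is $B^{-2}$ up to logarithmic factors.

The lower bound starts from the control viewpoint of Ref. [14]. The main new step is an entropy inequality that adds up the losses of all hidden units, even when the encoder treats them at different times and lets them react to one another. The upper bound combines incremental message passing [16,15], stochastic localization [17] and the idea of spatial coupling [18].

## II. LOSSY COMPRESSION

A message $\boldsymbol y=(y^1,\dots,y^M)$ is uniform on $\{\pm1\}^M$. The encoder produces a codeword $\boldsymbol s\in\{\pm1\}^N$, from which the decoder computes $\hat{\boldsymbol y}\in\{\pm1\}^M$. The rate is $R=\lim N/M$. A sequence of codes *achieves distortion $D$* if

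$$\limsup_{M\to\infty}\frac1M\sum_{\mu}P[\hat y^\mu\ne y^\mu]\le D .$$

For $0\le D<1/2$, the infimum of the rates at which this is possible is [1,2]

$$R(D)=1-h_2(D),$$

where $h_2$ is the binary entropy in bits. All other entropies below are in nats.

## III. COMPRESSION USING MULTILAYER PERCEPTRONS

The codeword is split into $K$ blocks $\boldsymbol s_l\in\{\pm1\}^{n_l}$, with $n_l/M\to r_l>0$ and $R=\sum_lr_l$. The inputs $X=(X_1,\dots,X_K)$ are $M\times n_l$ matrices of independent standard Gaussian entries. They are independent of the message and known to both sides. The local fields and the reproduced bits are

$$\boldsymbol u_l=\frac{X_l\boldsymbol s_l}{\sqrt{n_l}},\qquad \hat y^\mu=F_\mu\big(f_1(u_1^\mu),\dots,f_K(u_K^\mu)\big). \tag{1}$$

Each transfer function $f_l$ is a step function with finitely many jumps and at most $B\ge2$ values. It need not be monotonic or unbiased. The output functions $F_\mu$ are arbitrary deterministic maps to $\{\pm1\}$, so they may contain any number of further layers. We fix $K$, $r_l$ and $f_l$ as $M\to\infty$, and call (1) a *$B$-level tree*. The committee trees, parity trees and nonmonotonic perceptrons of Refs. [4–8] have $B=2$.

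An encoder is a function of $X$, $\boldsymbol y$ and an independent random seed.

**Definition.** An encoder is *stable* if there is a map $A(X,\boldsymbol y,\text{seed})\in[-1,1]^N$ with $E\|\boldsymbol s-A\|^2=o(N)$ such that, for every message and seed,

$$\|A(X)-A(X')\|\le L_N\|X-X'\|_F,\qquad L_N=o(\sqrt N).$$

There is no restriction on the running time or on the dependence on the message.

For example, consider an iteration that alternates bounded, uniformly Lipschitz updates with multiplications by $X_l/\sqrt{n_l}$ and its transpose. First project each $X_l$ onto an operator norm ball of radius $C\sqrt N$, which changes nothing with high probability. After $T$ rounds the Lipschitz constant is $e^{O(T)}$. Random rounding of the output can be approximated by a steep ramp. Such message passing encoders are therefore stable for $T$ up to a small multiple of $\ln N$.

Let $R_B(D)$ be the infimum of those $R$ for which, for every $\varepsilon>0$, some $B$-level tree of rate at most $R+\varepsilon$ achieves distortion $D+\varepsilon$ with a stable encoder.

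## IV. ANALYTICAL EVALUATION

### A. Lower bound for general $K$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose that a $B$-level tree of rate $R$ achieves distortion $D\in[0,1/2)$ with a stable encoder. Then*

$$R\ \ge\ \Big(1+\frac{c}{B^2\ln^4B}\Big)R(D).$$

*If every $f_l$ takes two values, each with Gaussian probability $1/2$, then $R\ge1.0016\,R(D)$. This applies in particular to $f_l=\operatorname{sgn}$.*

The proof is in Sec. V and Appendix A. The numerical constant has not been optimized.

The loss is due to the restriction on the encoder. With exhaustive search, the parity tree with four sign units attains $R(D)$, as predicted in Ref. [5]. Appendix C records the short second moment argument for this comparison.

### B. Upper bound for large $K$

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $B\ge2$, $D\in[0,1/2)$ and $\varepsilon>0$, some $B$-level tree of rate*

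$$R\ \le\ \Big(1+\frac{C\ln B}{B^2}\Big)R(D)+\varepsilon$$

*achieves distortion $D+\varepsilon$ with a stable encoder. The blocks have equal size, the transfer function is monotonic, and the output function does not depend on $\mu$. The encoder uses a number of matrix-vector products that is independent of $N$.*

The proof is in Appendix B. Together the theorems give, uniformly in $0\le D<1/2$,

$$\frac{c}{B^2\ln^4B}\ \le\ \frac{R_B(D)}{R(D)}-1\ \le\ \frac{C\ln B}{B^2}. \tag{2}$$

## V. DISTRIBUTION OF LOCAL FIELDS

A stable encoder settles on its weights gradually. When a variance $\delta$ of a local field is still undecided, the encoder has an entropy of only $O(\delta\ln^2\delta)$ per weight with which to steer the remainder. The remainder therefore acts almost as noise. On a Boolean unit, such noise destroys a fraction of order $\sqrt\delta$ of the information, which is much larger. We now make this precise, uniformly in $K$.

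### A. Representation by a controlled walk

Give row $\mu$ the label $\alpha^\mu=(y^\mu,F_\mu)$, which ranges over a finite set. Fix $\delta\in(0,1)$.

A *controlled walk* consists of a finite filtration $(\mathcal G_j)$, a $\mathcal G_0$-measurable label $\alpha$, and increments

$$\zeta_{lj}=\sigma_{lj}g_{lj}+\sigma_{lj}^2b_{l,j-1},\qquad l=1,\dots,K.$$

The $\sigma_{lj}$ are deterministic, with $\sum_j\sigma_{lj}^2=1$. The processes $g$ and $b$ are adapted, and $g_j$ is a standard Gaussian vector in $\mathbb R^K$ independent of $\mathcal G_{j-1}$. The endpoint is $U_l=\sum_j\zeta_{lj}$.

Each unit also has a deterministic index $j_l$ with $\sum_{j>j_l}\sigma_{lj}^2\ge\delta$. Its steps $j>j_l$ are called *late*. The total and late costs are

$$\mathcal C=\frac12\sum_{l,j}\sigma_{lj}^2Eb_{l,j-1}^2,\qquad \mathcal C_{\rm late}=\frac12\sum_l\sum_{j>j_l}\sigma_{lj}^2Eb_{l,j-1}^2 .$$

**Proposition 3.** *Put $\Lambda(\delta)=(\delta/8)\ln^2(4e^2/\delta)$. For every stable encoder, every bounded Lipschitz function $\psi$ and every $\varepsilon'>0$, there is a controlled walk with*

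$$\limsup_{M\to\infty}\frac1M\sum_\mu E\psi(\alpha^\mu,u^\mu)\le E\psi(\alpha,U)+\varepsilon',\qquad \mathcal C+\mathcal C_{\rm late}\le R\,[\ln2+\Lambda(\delta)]+\varepsilon' .$$

This is proved in Appendix A.

### B. Loss in one hidden unit

From now on $\delta=1-\cos(\pi/2k)$, with an integer $k\ge2$. Let $Z,Z'$ be standard Gaussian variables with correlation in $[0,1-\delta]$.

**Lemma 4.** *Let $G>0$ take at most $B$ values, with $\max G/\min G\le e^\lambda$. Then*

$$E[G(Z)G(Z')]\le\|G(Z)\|_{2\eta}^2,\qquad\text{where}\quad \frac1\eta=1+\frac1{2(1+\lambda)k(B-1)} . \tag{3}$$

*If $G$ is a function of an unbiased Boolean function of $Z$, the inequality holds with $\eta=1-1/(2k)$ for every $\lambda$.*

*Proof.* By the Hermite expansion, the left side increases with the correlation. We may therefore take the correlation to be $\cos(\pi/2k)$.

After $k$ rotations by $\pi/2k$, a Gaussian variable is independent of its starting value. Hence every indicator function $I$ satisfies $P[I(Z)\ne I(Z')]\ge2\operatorname{Var}(I)/k$. This is the subadditivity argument of Ref. [19].

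Write $G=\min G+\sum_{i<B}c_iI_i$, where $c_i\ge0$ and the $I_i$ indicate nested sets. The differences $I_i(Z)-I_i(Z')$ never have opposite signs, so

$$\tfrac12E[G(Z)-G(Z')]^2\ \ge\ \frac1k\sum_ic_i^2\operatorname{Var}I_i\ \ge\ \frac{\operatorname{Var}G}{k(B-1)} . \tag{4}$$

In the unbiased Boolean case this gives $E[G(Z)G(Z')]\le(EG)^2+(1-1/k)\operatorname{Var}G$. Bonami's two-point inequality [20] bounds the right side by $\|G\|_{2-1/k}^2$.

In general, $x\mapsto\ln\|G\|_{1/x}$ is convex. Its derivative at $x=1/2$ is $-\operatorname{Ent}(G^2)/EG^2$, where $\operatorname{Ent}(G^2)=E[G^2\ln(G^2/EG^2)]$. As in Ref. [21], it follows that

$$\|G\|_{2\eta}^2\ge EG^2-(1/\eta-1)\operatorname{Ent}(G^2).$$

Normalize $EG=1$, so that $G\le e^\lambda$. The function $x^2\ln x^2-x^2+1$ vanishes with its derivative at $x=1$, and its second derivative is $4\ln x+4$. Thus

$$\operatorname{Ent}(G^2)\le E[G^2\ln G^2-G^2+1]\le2(1+\lambda)\operatorname{Var}G .$$

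Together with (4), this proves (3). ∎

### C. Adding the losses

Write $\tau_l=f_l(U_l)$. Let $E_0$ denote expectation for the walk with $b=0$, in which all increments are independent.

**Proposition 5.** *Suppose that, for every label $\alpha$, the function $\phi_\alpha(\tau_1,\dots,\tau_K)$ satisfies $\max\phi_\alpha-\min\phi_\alpha\le\lambda$ and $E_0e^{\phi_\alpha}=1$. Then every controlled walk satisfies*

$$E\phi_\alpha(\tau)\le\eta\,(\mathcal C+\mathcal C_{\rm late}),$$

*with $\eta$ as in Lemma 4.*

*Proof.* Let $V,W$ be disjoint families of increments. Write $\mathcal D(V\mid W)$ for the expected relative entropy of the conditional law of $V$ given $(W,\alpha)$, with respect to its law when $b=0$. This quantity obeys the chain rule, and by convexity it increases when the conditioning is enlarged. Conditioning on all of $\mathcal G_{j-1}$ gives, for every set $\mathcal A$ of units,

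$$\mathcal D\big((\zeta_{lj})_{l\in\mathcal A}\,\big|\,\text{any increments before step }j\big)\le\frac12\sum_{l\in\mathcal A}\sigma_{lj}^2Eb_{l,j-1}^2 . \tag{5}$$

Number the units so that $j_1\le\dots\le j_K$, and let $j_{K+1}$ be the last step. In what follows, subscripts select units and superscripts select steps. Define

$$\mathcal E_l=\mathcal D\big(\zeta_l^{\le j_l}\,\big|\,\zeta_{<l}\big),\qquad \mathcal L_l=\mathcal D\big(\zeta_l^{>j_l}\,\big|\,\zeta_l^{\le j_l},\zeta_{<l}\big).$$

Applying the chain rule first over units and then over steps, we obtain from (5)

$$\sum_l(\mathcal E_l+\mathcal L_l)=\mathcal D(\zeta)\le\mathcal C . \tag{6}$$

The conditioning in $\mathcal L_l$ includes the future of the preceding units, so (5) does not apply to it directly. Put $\mathcal T_l(j)=\mathcal D(\zeta_{\le l}^{>j}\mid\zeta_{\le l}^{\le j})$, with $\mathcal T_0=0$. Then

$$\mathcal T_l(j_l)=\mathcal D\big(\zeta_{<l}^{>j_l}\,\big|\,\zeta_{\le l}^{\le j_l}\big)+\mathcal L_l\ \ge\ \mathcal T_{l-1}(j_l)+\mathcal L_l .$$

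Summing over $l$ gives

$$\sum_l\mathcal L_l\le\sum_l\big[\mathcal T_l(j_l)-\mathcal T_l(j_{l+1})\big]=\sum_l\ \sum_{j_l<j\le j_{l+1}}\mathcal D\big(\zeta_{\le l}^{\,j}\,\big|\,\zeta_{\le l}^{<j}\big)\le\mathcal C_{\rm late}. \tag{7}$$

The last inequality is (5), since units $1,\dots,l$ are all late after step $j_l$.

Now write $\phi_\alpha=\sum_l\phi_l$, where

$$\phi_l=\ln E_0[e^{\phi_\alpha}\mid\tau_{\le l}]-\ln E_0[e^{\phi_\alpha}\mid\tau_{<l}].$$

Given $\alpha$ and $\zeta_{<l}$, the function $G=e^{\phi_l/2\eta}$ of $U_l$ satisfies the hypotheses of Lemma 4, because $2\eta\ge1$. It also has $\|G\|_{2\eta}=1$. Let $\bar G$ be its $E_0$-average over the late increments of unit $l$. Lemma 4 says that $E_0\bar G^2\le1$.

Apply the Gibbs variational inequality to the late increments of unit $l$, and then to its early increments:

$$E\phi_l\le2\eta\mathcal L_l+\eta E\ln\bar G^2\le2\eta\mathcal L_l+\eta\mathcal E_l .$$

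Sum over $l$ and use (6) and (7). ∎

### D. Proof of Theorem 1

First let $D>0$. Put $\theta=1-2D$ and $\lambda=\ln[(1-D)/D]$. For $\alpha=(y,F)$ take

$$\phi_\alpha(\tau)=\ln\big(1+\theta yF(\tau)\big)-\ln\big(1+\theta yE_0F\big).$$

Since the encoder achieves distortion $D$, the row average of the first logarithm has expectation at least $R(D)\ln2-o(1)$. The second logarithm has nonpositive mean over $y=\pm1$.

Choose a bounded Lipschitz majorant $\psi$ of $\phi_\alpha\circ f$. We may take it to exceed $\phi_\alpha\circ f$ by at most $\lambda$, and only on a set of Gaussian measure $p$. By (6) and data processing, the endpoint of a controlled walk lies in that set with probability at most $(\mathcal C+\ln2)/\ln(1/p)$. Apply Propositions 3 and 5, and let $p,\varepsilon'\to0$. This gives

$$R(D)\le\eta\Big(1+\frac{\Lambda(\delta)}{\ln2}\Big)R . \tag{8}$$

For unbiased Boolean units take $k=125$. Then $\eta=0.996$, $\delta<7.9\times10^{-5}$ and $\Lambda(\delta)/\ln2<0.00235$. Hence $R\ge1.0016\,R(D)$. The case $D=0$ follows by continuity.

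For general units put $P=(1+\lambda)B$. Take $k=\lceil C_1P\ln^2P\rceil$, with a large absolute constant $C_1$. Since $\Lambda(\delta)=O(k^{-2}\ln^2k)$, we have $\Lambda(\delta)/\ln2\le1/(4Pk)$. Also $1/\eta\ge1+1/(2Pk)$. Thus (8) yields

$$R\ge\Big(1+\frac{c_1}{P^2\ln^2P}\Big)R(D), \tag{9}$$

with an absolute constant $c_1>0$.

Let $D_0=c_0B^{-3}$. At $D=D_0$, the product $h_2(D_0)P^2\ln^2P$ is $O(e^{-\lambda/3}(1+\lambda)^5)$. We can therefore fix an absolute $c_0$ for which $h_2(D_0)$ is at most a quarter of the excess in (9).

For $D\ge D_0$ we have $P=O(B\ln B)$, and (9) is the assertion. An encoder that achieves $D<D_0$ also achieves $D_0$. Then (9) at $D_0$ gives $R\ge1+c/(B^2\ln^4B)$, which suffices because $R(D)\le1$. ∎

## VI. CONCLUSION

For trees with binary weights, Gaussian inputs and Boolean hidden units, stable encoders stay a constant factor away from the Shannon bound. No fixed number of hidden units and no output function removes this gap. It is governed by the resolution of the hidden units: by (2), each additional output bit divides it by four, up to logarithmic factors.

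The lower bound does not cover all polynomial-time encoders, networks in which $K$ grows with $N$, or output functions that depend on the inputs. The networks in the upper bound are very wide and are not proposed as practical codes. The exact value of $R_2(D)/R(D)$ and the correct power of $\ln B$ in (2) remain open.

## APPENDIX A: FROM A STABLE ENCODER TO A CONTROLLED WALK

We prove Proposition 3. Constants may depend on $K$, the $r_l$ and $\psi$. The limits are taken in the order $M\to\infty$, $J\to\infty$, $\varepsilon\to0$. We write $o_J(1)$ for a quantity that vanishes in the second limit.

### 1. Revealing the inputs gradually

Pass to a subsequence that realizes the upper limit in Proposition 3. By Markov's inequality, we can fix messages and seeds so that $E\|\boldsymbol s-A\|^2=o(N)$ still holds and the expected average of $\psi$ decreases by at most $o(1)$. Replacing $\boldsymbol s$ by $(1-\varepsilon)A$ changes this average by $O(\varepsilon)+o(1)$, because $\|X_l\|_{\rm op}=O(\sqrt N)$.

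Let $X(t)$ be a matrix Brownian motion with $X(1)=X$. Define

$$m(t)=E[(1-\varepsilon)A(X)\mid X(t)],\qquad q_l(t)=\frac{E\|m_l(t)\|^2}{n_l},\qquad S_l(t)=\frac{\ln2}{n_l}\sum_iE\,h_2\Big(\frac{1+m_{li}(t)}2\Big).$$

The martingale $m(t)$ is an $L_N$-Lipschitz function of $X(t)$. By the Hermite expansion, $q_l$ is a power series with nonnegative coefficients. It is therefore continuous, nondecreasing and convex on $[0,1]$.

Choose $0=t_0<\dots<t_J=1$ so that $t+\sum_lq_l(t)$ has equal increments. Write $\Delta$ for the increment over step $j$, except that $\Delta S_{lj}=S_l(t_{j-1})-S_l(t_j)\ge0$. Then $\Delta t_j$ and $\Delta q_{lj}$ are $O(1/J)$. Convexity gives $t_1\ge1/((K+1)J)$.

Along a further subsequence, all the numbers $t_j$, $q_l(t_j)$ and $S_l(t_j)$ converge. We use the same symbols for their limits. Since $L_N=o(\sqrt N)$, the Gaussian Poincaré inequality shows that, in probability,

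$$\|m_l(t_j)\|^2/n_l\to q_l(t_j),\qquad\|\Delta m_{lj}\|^2/n_l\to\Delta q_{lj}. \tag{A1}$$

Introduce the following vectors in $\mathbb R^M$:

$$\xi_{lj}=\frac{\Delta X_{lj}\,m_l(t_{j-1})+X_l(t_{j-1})\,\Delta m_{lj}}{\sqrt{n_l}},\qquad\beta_{lj}=\frac{E[\Delta X_{lj}\,\Delta m_{lj}\mid X(t_{j-1})]}{\sqrt{n_l\Delta t_j}} .$$

Their expected squared norms are $O(M)$. Telescoping gives

$$\frac{X_lm_l(1)}{\sqrt{n_l}}=\sum_j\big(\xi_{lj}+\sqrt{\Delta t_j}\,\beta_{lj}\big)+\text{error}. \tag{A2}$$

The error is the sum of the conditionally centered vectors $\Delta X_{lj}\Delta m_{lj}/\sqrt{n_l}$. These are martingale differences, so its expected squared norm is $O(M\sum_j\Delta t_j\Delta q_{lj})+o(M)=O(M/J)$.

Select a row $\mu$ uniformly at random. Along a subsequence, $(\alpha^\mu,\xi^\mu,\beta^\mu)$ converges in law to a finite-dimensional vector $(\alpha,\xi,\beta)$. Put

$$H_{j-1}=(\alpha,\xi_1,\dots,\xi_{j-1},\beta_1,\dots,\beta_j).$$

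The martingale property and uniform integrability give $E[\xi_j\mid H_{j-1}]=0$. Finally set

$$\sigma_{lj}^2=q_l(t_{j-1})\Delta t_j+t_{j-1}\Delta q_{lj},\qquad w_{lj}=1-\sum_{i\le j}\sigma_{li}^2 .$$

We have $\sum_{i\le j}\sigma_{li}^2=t_jq_l(t_j)-\sum_{i\le j}\Delta t_i\Delta q_{li}$. Hence

$$w_{lj}\ge1-q_l(t_j)\ge\varepsilon,\qquad w_{lJ}\le2\varepsilon+O(1/J). \tag{A3}$$

### 2. Evaluation of one step

We use the following form of Gordon's inequality.

**Lemma 6.** *Let $Y$ be a standard Gaussian $M\times n$ matrix, and let $g\in\mathbb R^M$ and $h\in\mathbb R^n$ be independent standard Gaussian vectors. Suppose that $\Psi$ is $\ell$-Lipschitz and that $p$ is continuous on a compact set $T\subset\mathbb R^n$. Then*

$$E\max_{x\in T}\big[\Psi(Yx)+p(x)\big]\le E\max_{x\in T,\ \|d\|\le|h\cdot x|}\big[\Psi(\|x\|g+d)+p(x)\big]+\ell\max_{x\in T}\|x\| .$$

*Proof.* Write $\Psi(u)=\max_v\min_{\|z\|\le\ell}[\Psi(v)+z\cdot(u-v)]$. Let $g_0$ be an independent standard Gaussian scalar. Gordon's comparison [22] states that, with any deterministic terms added, the expected max-min of $z\cdot Yx+g_0\|z\|\|x\|$ is at most that of $\|x\|\,z\cdot g+\|z\|\,h\cdot x$.

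Removing $g_0$ costs at most $\ell\max\|x\|$. In the second problem, the minimum over $z$ is $\Psi(v)-\ell\,\big(\big\|v-\|x\|g\big\|-h\cdot x\big)_+$. The Lipschitz property of $\Psi$ finishes the proof. ∎

**Lemma 7.** *Fix $j$ and numbers $c_l>0$. One can couple $(H_{j-1},\xi_j)$ with a standard Gaussian vector $g_j\in\mathbb R^K$, independent of $H_{j-1}$, so that $d_{lj}=\xi_{lj}-\sigma_{lj}g_{lj}$ satisfies*

$$\sum_lc_l\,E\Big[\beta_{lj}^2+\frac{d_{lj}^2}{t_j}\Big]\le(1+o_J(1))\sum_l2c_lr_lw_{lj}\Delta S_{lj}. \tag{A4}$$

*The term $o_J(1)$ is uniform in $j$ and the $c_l$.*

*Proof.* We drop the step index from $H,\xi,\beta,\sigma$ and from the increments. For a bounded Lipschitz function $\Phi$, put

$$\Phi^*(H,x)=\sup_d\Big[\Phi(H,x+d)-\sum_lc_ld_l^2/t_j\Big].$$

We use Kantorovich duality [23, Theorem 5.10], with a cost that is infinite when the two values of $H$ differ. It then suffices to bound

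$$E\Phi(H,\xi)+\sum_lc_lE\beta_l^2-E\Phi^*(H,\sigma g) \tag{A5}$$

by the right side of (A4). We do so at finite $M$, in three steps.

*Decoupling from the past.* Let $W$ consist of $m=m(t_{j-1})$ and all the $H^\mu$, with real entries rounded toward zero to multiples of $\varepsilon_N$. Choose $\varepsilon_N\to0$ so slowly that $L_N^2\ln(1/\varepsilon_N)=o(N)$. Since $W$ has $O(N)$ entries with bounded mean square, its entropy is $O(N\ln(1/\varepsilon_N))$.

Let $Y=X(t_{j-1})$. Talagrand's inequality [24] bounds the squared Wasserstein distance to a standard Gaussian law by twice the relative entropy. Apply it to the law of $Y$ given $W$. We obtain a copy $Y'$ of $Y$ that is independent of $W$ and satisfies

$$E\|Y-Y'\|_F^2=O(N\ln(1/\varepsilon_N)).$$

We construct $Y'$ from the past and fresh randomness, so $\Delta X$ is independent of the past and $Y'$ together. Conditionally on these, $\Delta m$ has mean zero, and its covariance is at most $L_N^2I$ by the Poincaré inequality. Therefore

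$$E\|(Y_l-Y_l')\Delta m_l\|^2/n_l=O\big(L_N^2\ln(1/\varepsilon_N)\big)=o(N).$$

In the sums below we may thus replace $Y$ by $Y'$, and $m$ and $H^\mu$ by their rounded values, at a total cost $o(N)$.

*The entropy budget.* Let $e_l$ be the unit vector in the direction of the rounded $\beta_l$, or any fixed unit vector if the latter is zero. The vector $h_l'=\Delta X_l^{\mathsf T}e_l/\sqrt{\Delta t}$ is standard Gaussian given $W$. By the definition of $\beta_l$ and Jensen's inequality,

$$E\|\beta_l\|^2\le E(h_l'\cdot\Delta m_l)^2/n_l+o(N). \tag{A6}$$

Let $T_l$ be the set of $x$ with $m_l+x\in[-1,1]^{n_l}$ and $\|x\|^2/n_l=\Delta q_l+o(1)$. By (A1), we can choose the tolerance so that $\Delta m_l\in T_l$ with probability tending to one.

Let $I_l(x)$ be the relative entropy of the product measure on $\{\pm1\}^{n_l}$ with mean $m_l+x$, with respect to the one with mean $m_l$. It is $O(N)$ uniformly. The martingale property gives

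$$EI_l(\Delta m_l)=n_l\Delta S_l+o(N). \tag{A7}$$

Let $h_l$ be a further independent standard Gaussian vector. We claim that, with probability tending to one,

$$\frac{(h_l\cdot x)^2+(h_l'\cdot x)^2}{n_l}\le\nu_lI_l(x)\quad\text{for all }x\in T_l,\qquad\text{where }\nu_l=2(1+o_J(1))w_{lj}. \tag{A8}$$

The numerator equals $(h\cdot x)^2$ for some $h=h_l\cos\vartheta+h_l'\sin\vartheta$ with $h\cdot x\ge0$. Put $v=1-q_l(t_{j-1})\ge\varepsilon$. For $a\ge0$, the Gibbs variational inequality and Taylor's formula give

$$a\,h\cdot x\le I_l(x)+\sum_i\Big[\frac{a^2h_i^2}2(1-m_{li}^2)+a^3|h_i|^3\Big]\le I_l(x)+n_l\Big[\frac{a^2}2(v+o(1))+Ca^3\Big].$$

The second inequality is the law of large numbers, and holds uniformly in $\vartheta$. Take $a=h\cdot x/(n_lv)$, which is $O(J^{-1/2}/\varepsilon)$. Since $v\le w_{lj}+O(1/J)$, this proves (A8).

*Gaussian comparison.* Put $p_l(x)=c_l[(h_l'\cdot x)^2/n_l-\nu_lI_l(x)]$, and consider

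$$\max_{x_l\in T_l}\ \sum_\mu\Phi\Big(H^\mu,\Big(\frac{(\Delta X_lm_l+Y_l'x_l)^\mu}{\sqrt{n_l}}\Big)_{l\le K}\Big)+\sum_lp_l(x_l). \tag{A9}$$

Evaluate at $x=\Delta m$ and use (A6) and (A7). The expectation of (A9), divided by $M$, is at least

$$E\Phi(H,\xi)+\sum_lc_l\big(E\beta_l^2-\nu_lr_l\Delta S_l\big)-o(1).$$

For an upper bound, condition on $W$ and $\Delta X$, and apply Lemma 6 to $Y_1',\dots,Y_K'$ in turn. This is allowed because maximizing over the other blocks preserves the Lipschitz constant $O(\sqrt M)$. Each $Y_l'x_l/\sqrt{n_l}$ is replaced by

$$\sqrt{t_{j-1}\Delta q_l+o(1)}\;g_l+d_l,\qquad\|d_l\|^2\le t_j(h_l\cdot x_l)^2/n_l .$$

Together with $\Delta X_lm_l/\sqrt{n_l}$, the Gaussian part has independent entries of variance $\sigma_l^2+o(1)$.

Now remove $d$ by the definition of $\Phi^*$. This adds at most $c_l(h_l\cdot x_l)^2/n_l$ to $p_l(x_l)$, and the result is nonpositive by (A8). The exceptional events contribute $o(N)$, since all terms are $O(N)$ in $L^2$. Hence the expectation of (A9), divided by $M$, is at most $E\Phi^*(H,\sigma g)+o(1)$. The two bounds give the required estimate of (A5). ∎

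### 3. Construction of the walk

Let $j_l$ be the last index with $w_{lj}\ge\delta$, and put $\delta_l=w_{lj_l}$. By (A3), for small $\varepsilon$ and large $J$ we have $\delta\le\delta_l\le\delta+O(1/J)$. Apply Lemma 7 at each step, with

$$c_{lj}=\frac{w_{lj}+\min(w_{lj},\delta_l)}{2w_{lj}^2}.$$

Draw $g_j$ from its conditional law given $(H_{j-1},\xi_j)$, using fresh randomness. Let $\mathcal G_j$ be generated by $H_j$ and $g_1,\dots,g_j$, with the convention $\beta_{J+1}=0$. Then $g_j$ is independent of $\mathcal G_{j-1}$, and $E[d_j\mid\mathcal G_{j-1}]=0$.

Add a last step with $\sigma_{l,J+1}^2=w_{lJ}$ and an independent $g_{J+1}$. Define

$$b_{lj}=\sum_{i\le j}\frac{\sqrt{\Delta t_i}\,\beta_{li}+d_{li}}{w_{li}} .$$

Because $\sum_{j>i}\sigma_{lj}^2=w_{li}$, the endpoint of this controlled walk is

$$U_l=\sum_{j\le J}\big(\xi_{lj}+\sqrt{\Delta t_j}\,\beta_{lj}\big)+\sqrt{w_{lJ}}\,g_{l,J+1}.$$

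By (A2) and (A3), the first assertion of Proposition 3 holds with an error $O(\sqrt\varepsilon)+o_J(1)$.

It remains to bound the cost. Put $e_{li}=E[\beta_{li}^2+d_{li}^2/t_i]$. We have

$$Eb_{lj}^2\le t_j\sum_{i\le j}\frac{e_{li}}{w_{li}^2}.$$

This follows by induction on $j$, using the orthogonality of $d_j$ to $\mathcal G_{j-1}$ and the inequality $(\sqrt{t_{j-1}}\,x+\sqrt{\Delta t_j}\,x')^2\le t_j(x^2+x'^2)$. Now use $t_j\le1$, exchange the sums, and apply (A4):

$$\mathcal C+\mathcal C_{\rm late}\le\sum_{l,i}c_{li}e_{li}\le(1+o_J(1))\sum_lr_l\sum_i\Delta S_{li}\Big[1+\min\Big(1,\frac\delta{w_{li}}\Big)\Big]. \tag{A10}$$

Clearly $\sum_i\Delta S_{li}\le\ln2$. For the remaining term let $\bar S(v)=(v/4)\ln(4e^2/v)$, which is increasing and concave on $[0,1]$. The inequality $-p^2\ln p\le p(1-p)$, applied to $p$ and to $1-p$, gives $h_2(p)\ln2\le\bar S(4p(1-p))$. Jensen's inequality and (A3) then give $S_l(t_j)\le\bar S(w_{lj})$. Consequently

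$$\sum_i\Delta S_{li}\min\Big(1,\frac\delta{w_{li}}\Big)=\int_0^1\sum_{i:\,w_{li}<\delta/x}\Delta S_{li}\,dx\le\int_0^1\bar S\big(\min(1,\delta/x)\big)\,dx+o_J(1).$$

The last integral equals $\delta\bar S(1)+(\delta/8)[\ln^2(4e^2/\delta)-\ln^2(4e^2)]$, which is at most $\Lambda(\delta)$. Substitution in (A10) proves Proposition 3. ∎

## APPENDIX B: CONSTRUCTION OF A NETWORK AND AN ENCODER

We prove Theorem 2. By continuity we may assume $D>0$. All blocks have size $n$, and $n/M\to r$. The number $r$ will be chosen last and very small.

### 1. State evolution

Consider a fixed finite sequence of operations. Each concerns one unit $l$ and has one of the forms

$$h=\frac{X_l^{\mathsf T}z}{\sqrt M},\qquad\qquad\omega=\frac{X_lm}{\sqrt n}-\sqrt r\sum_iE\Big[\frac{\partial m}{\partial h_i}\Big]z_i .$$

In the first form, $z^\mu$ is a function of $y^\mu$ and of the $\mu$th entries of earlier vectors $\omega$ of units *other than* $l$. For this reason no Onsager term appears. In the second form, each entry of $m$ is a function of i.i.d. private random variables and of the same entry of the earlier vectors $h_i$ of unit $l$. The vector $z_i$ is the one that produced $h_i$.

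For Lipschitz functions we use the state evolution theorem [25,26], on a star-shaped graph and with vector-valued iterates that store the history. It says that the empirical laws of the rows and of the columns converge in probability, together with their second moments. In the limit, the variables $h$ and $\omega$ are centered Gaussian, independent between units, and independent of $y$ and of the private variables. Within a unit,

$$E[hh']=E[zz'],\qquad E[\omega\omega']=E[mm']. \tag{B1}$$

The expectation in the Onsager term is taken under this limit law.

**Lemma 8.** *Define Gaussian variables by (B1), using square-integrable functions. Suppose that the variables $z_i$ of each unit are orthonormal, and that its last $m$ is a variable $s_l\in\{\pm1\}$. Then there is a stable encoder, using the same number of operations, for which the empirical law of $(y^\mu,u^\mu)$ converges in probability to the law of $(y,u)$, where*

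$$u_l=\omega_l+\sqrt r\sum_iE[h_is_l]\,z_i . \tag{B2}$$

*Here $\omega_l$ is the standard Gaussian variable associated with $s_l$.*

*Proof.* Approximate the functions in $L^2$ by bounded Lipschitz functions, keeping the last $m$ of each unit in $[-1,1]$. Choose the approximations from the last operation backward, so that earlier errors are small compared with later Lipschitz constants.

The covariances (B1) then converge to their prescribed values. Since the covariance of the $h_i$ tends to the identity, Gaussian integration by parts shows that the Onsager coefficients converge to $E[h_im]$.

After the projection described in Sec. III, each approximation defines a map $A$ with a Lipschitz constant independent of $N$. Let the approximation improve sufficiently slowly with $N$, and output $\operatorname{sgn}A$. ∎

In (B2), $\omega_l$ is independent of the other terms. Thus $u_l$ has a density, and the empirical law of the hidden outputs converges as well.

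### 2. A coupled module

A standard Gaussian variable $Z$ has a quantizer with $B$ intervals and mean square error $O(B^{-2})$ [27]. Normalizing the conditional means of the intervals gives a monotonic $B$-valued function $f$ with

$$Ef(Z)=0,\qquad Ef(Z)^2=1,\qquad\rho:=E[Zf(Z)]>0,\qquad1-\rho^2=O(B^{-2}).$$

The weights will follow the martingale $m_\gamma=\tanh Y_\gamma$. Here $dY=\tanh Y\,d\gamma+dW$, with $Y_0=0$ and $W$ a Brownian motion. It satisfies $dm=(1-m^2)\,dW$. The function $v(\gamma)=1-Em_\gamma^2$ is the minimum mean square error of a binary signal in Gaussian noise. It is decreasing, and [28]

$$\int_0^\infty v(\gamma)\,d\gamma=2\ln2,\qquad v(\gamma)=e^{-\gamma/2}E\operatorname{sech}(\sqrt\gamma Z)\le e^{-\gamma/2}. \tag{B3}$$

Put $\Gamma=4\ln B$ and $\chi=2\ln2+(1-\rho^2)\Gamma+B^{-2}$, and choose $\kappa=1/(4\chi B^2)\in(0,1)$. A module consists of $k$ hidden units, combined by the multilinear polynomial

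$$V(x)=\sum_{l\le k}x_l\prod_{i<l}\big(\sqrt{1-\kappa}+\sqrt\kappa\,x_i\big).$$

If the $x_l$ are independent and centered, with variances $a_l$, then $EV=0$ and

$$EV^2=\Xi(a):=\sum_la_l\prod_{i<l}(1-\kappa+\kappa a_i),\qquad E(\partial_lV)^2=\partial_l\Xi(a).$$

The module receives a bounded target $\hat b$ with $E\hat b^2=1$. This target is a function of $y$ and of the earlier modules. Each unit keeps an estimate $x_l$ of its output, a row variable $T_l$ and a deterministic clock $\gamma_l$. All three start at zero. In each round, every unfinished unit performs the following steps, using the estimates from the previous round.

1. Compute $T_l'=\partial_lV(x)$ and $\gamma_l'=\chi E(T_l')^2$. If $\gamma_l'=\gamma_l$, do nothing in this round.
2. Query $z=\hat b\,(T_l'-T_l)\sqrt{\chi/(\gamma_l'-\gamma_l)}$ and obtain $h$.
3. Extend $W$ from $\gamma_l$ to $\gamma_l'$ with total increment $h\sqrt{\gamma_l'-\gamma_l}$, using a private Brownian bridge. Replace $(T_l,\gamma_l)$ by $(T_l',\gamma_l')$.
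4. If $\gamma_l<\Gamma$, query $m_{\gamma_l}$, obtain $\omega$, and set $x_l=\rho\omega$. Otherwise *finish* the unit: draw $s_l=\pm1$ with mean $m_{\gamma_l}$, query it, obtain $\omega_l$, and set $x_l=f(\omega_l)$.

The variance of $x_l$ is $a_l=\rho^2(1-v(\gamma_l))$ before the unit finishes, and $a_l=1$ afterward. By (B1) and the definition of $\rho$, the successive values of $x_l$ have orthogonal increments. By multilinearity and independence between units, so do the successive values of $T_l$. Also, $T_l$ does not involve unit $l$. Induction over the rounds therefore shows that the queries $z$ are admissible and orthonormal.

**Lemma 9.** *There is a number $k_0$, depending only on $B$, such that all units $l\le k-k_0$ finish after finitely many rounds.*

*Proof.* The variances increase to limits $a_l$. Put $G_l=\chi\,\partial_l\Xi(a)$. For every unit, finished or not,

$$1-a_l\le v(G_l)+1-\rho^2. \tag{B4}$$

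Define $P_l=\prod_{i<l}(1-\kappa+\kappa a_i)$. Define $\Xi_l=a_l+(1-\kappa+\kappa a_l)\Xi_{l+1}$, with $\Xi_{k+1}=0$. Finally put $\Omega_l=\chi P_l(1+\kappa\Xi_l)$. Direct calculation gives

$$G_l=\chi P_l(1+\kappa\Xi_{l+1})\ge\Omega_{l+1},\qquad\Omega_l-\Omega_{l+1}=\chi\kappa P_l,\qquad\chi(P_l-P_{l+1})=(\Omega_l-\Omega_{l+1})(1-a_l).$$

Let $l_0$ be the first unit that never finishes, if there is one. Then $P_{l_0}=1$ and $G_{l_0}\le\Gamma$, so $\Omega_{l_0}\le\Gamma+\chi\kappa$.

Sum the last identity over $l\ge l_0$ and use (B4). The terms $(\Omega_l-\Omega_{l+1})v(\Omega_{l+1})$ form an upper Riemann sum of mesh at most $\chi\kappa$. Hence

$$\chi(1-P_{k+1})\le2\ln2+\chi\kappa+(1-\rho^2)(\Gamma+\chi\kappa)\le\chi-\frac1{2B^2}.$$

Thus $\chi P_l\ge1/(2B^2)$ for every $l$. It follows that

$$\Gamma+\chi\kappa\ge\Omega_{l_0}\ge(k+1-l_0)\,\frac{\kappa}{2B^2},$$

which bounds $k+1-l_0$ in terms of $B$. ∎

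Take $k\ge B^2k_0$. Run the rounds provided by Lemma 9, and then finish all remaining units. The schedule does not depend on $r$ or $\hat b$. Let

$$\widetilde V=k^{-1/2}\,V\big(f(u_1),\dots,f(u_k)\big)$$

be the output of the module.

**Lemma 10.** *There is a number $\eta_B>0$, with $1/\eta_B\le1+C\ln B/B^2$, such that as $r\to0$,*

$$E[\widetilde V\mid y,\text{earlier modules}]=\hat b\,\sqrt{2\eta_Bkr\ln2}+o(\sqrt r),\qquad E[\widetilde V^2\mid y,\text{earlier modules}]=1+o(1).$$

*The errors are uniform for $\hat b$ in a bounded set.*

*Proof.* All expectations in this proof are conditional. Write (B2) as $u_l=\omega_l+\sqrt r\,d_l$. The variables $d_l$ have bounded moments of every order.

If $f(u_l)\ne f(\omega_l)$, then either $|d_l|>r^{-1/6}$ or $\omega_l$ lies within $r^{1/3}$ of a jump. The probability that this happens for some unit is $o(1)$, which gives the second assertion. The probability that it happens for two units is $O(r^{2/3})$.

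Since $\omega_l$ is independent of $d_l$ and of the other $\omega$, and $Ef(Z+x)=\rho x+O(x^2)$, we obtain

$$E\,V(f(u))=\rho\sqrt r\sum_lE\big[d_l\,\partial_lV(f(\omega))\big]+o(\sqrt r).$$

Consider a query that moves the clock from $\gamma$ to $\gamma'$. The Itô isometry and the orthogonality of increments give

$$E[hs_l]=\frac1{\sqrt{\gamma'-\gamma}}\int_\gamma^{\gamma'}v,\qquad E[z\,\partial_lV(f(\omega))]=\hat b\,\sqrt{\frac{\gamma'-\gamma}\chi}.$$

Multiply these and sum over the queries. The first assertion follows, with

$$\sqrt{2\eta_B\ln2}=\frac\rho{k\sqrt\chi}\sum_l\int_0^{\gamma_l}v\ \ge\ \frac\rho{\sqrt\chi}\,(1-B^{-2})(2\ln2-2B^{-2}).$$

Here $\gamma_l$ is the final clock, and the inequality uses Lemma 9 and (B3). Since $\chi=2\ln2+O(\ln B/B^2)$, the bound on $\eta_B$ follows. ∎

### 3. The output function

The decoder combines successive modules in the manner of a sequential test. It keeps a running sum $Q$, which starts at zero. A row is *active* while $|Q|<1$. On active rows, module $j$ adds $\lambda_j\widetilde V$ to $Q$, where $\lambda_j>0$ is deterministic. The reproduced bit is the sign of the final $Q$.

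Put $\theta=1-2D$. Before module $j$, define

$$b=\frac{\theta y\lambda_j}{1+\theta yQ}\,\mathbf 1\{|Q|<1\}.$$

Choose $\lambda_j$ so that $Eb^2=2\eta_Bkr\ln2$, and give the module the target $\hat b=b/\sqrt{Eb^2}$. Stop adding modules once the probability of being active is below a small number $\varepsilon_1$.

Until then, $\hat b$ is bounded in terms of $D$ and $\varepsilon_1$, and $\lambda_j=O(\sqrt r)$. By Lemma 10, $\widetilde V$ has conditional mean $b+o(\sqrt r)$ and conditional second moment $1+o(1)$.

Each module multiplies $1+\theta yQ$ by $1+b\widetilde V$. Since $\widetilde V$ is bounded, Taylor expansion shows that the module changes two expectations as follows:

$$\Delta E\ln(1+\theta yQ)=\eta_Bkr\ln2+o(r),\qquad\Delta E\frac1{1+\theta yQ}=o(r).$$

The first expectation is bounded, so the construction stops after $O(1/r)$ modules. Each module has rate $kr$. The total rate $R$ and the final sum $Q$ therefore satisfy

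$$\eta_BR\ln2=E\ln(1+\theta yQ)+o(1),\qquad E\frac1{1+\theta yQ}=1+o(1).$$

With probability at least $1-\varepsilon_1$, we have $Q=\pm1+o(1)$. Let $D'$ be the probability of an incorrect bit. The second relation gives

$$\frac{1-D'}{2(1-D)}+\frac{D'}{2D}=1+O(\varepsilon_1)+o(1),$$

so $D'=D+O(\varepsilon_1)+o(1)$. The first relation then gives $\eta_BR=R(D)+O(\varepsilon_1)+o(1)$.

Choose $\varepsilon_1$ small and then $r$ small. Applying Lemma 8 to the whole network proves Theorem 2. ∎

## APPENDIX C: EXHAUSTIVE SEARCH ON A PARITY TREE

Take four sign units with equal blocks, the product as output function, and $R=R(D)$. Fix the message. Let $\mathcal N$ be the number of codewords within distortion $D$ of it. Each codeword qualifies with probability $p=2^{-N+o(N)}$.

Consider two codewords with block overlaps $q_l$, and put $x_l=(2/\pi)\arcsin|q_l|$. Their reproduced bits have a correlation of absolute value $a=\prod_lx_l$. By hypercontractivity [20], both qualify with probability at most $p^{2/(1+a)}$.

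We have $x^2\le\tan(\pi x/4)$ on $[0,1]$. To see this, use the tangent line at $0$ for $x\le\pi/4$, and the tangent line at $1$ otherwise. We also use the convexity of $e^z/(1+e^z)$ for $z\le0$, and the bound $h_2(t)\le2\sqrt{t(1-t)}$. Together these give

$$\frac{2a}{1+a}\le\frac14\sum_l\frac{2x_l^4}{1+x_l^4}\le\frac14\sum_l\Big(1-\cos\frac{\pi x_l}2\Big)\le\frac14\sum_l\Big[1-h_2\Big(\frac{1-q_l}2\Big)\Big]=:I(q).$$

The fraction of pairs with overlaps $q$ is at most $2^{-NI(q)}$. Hence $E\mathcal N^2\le e^{o(N)}(E\mathcal N)^2$, and $P[\mathcal N>0]\ge e^{-o(N)}$.

Changing one row of $X$ changes the minimum distortion by at most $1/M$. The bounded differences inequality therefore shows that its expectation is at most $D+o(1)$.

## References

[1] C. E. Shannon, IRE Nat. Conv. Rec. **7**, part 4, 142 (1959).

[2] T. M. Cover and J. A. Thomas, *Elements of Information Theory* (Wiley, 1991).

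[3] T. Murayama and M. Okada, J. Phys. A **36**, 11123 (2003); T. Murayama, Phys. Rev. E **69**, 035105 (2004).

[4] T. Hosaka, Y. Kabashima and H. Nishimori, Phys. Rev. E **66**, 066126 (2002).

[5] K. Mimura and M. Okada, *Statistical mechanics of lossy compression using multilayer perceptrons*, arXiv:cond-mat/0508598.

[6] F. Cousseau, K. Mimura, T. Omori and M. Okada, arXiv:0807.4009.

[7] T. Hosaka and Y. Kabashima, arXiv:cs/0509086.

[8] K. Mimura, F. Cousseau and M. Okada, arXiv:1102.1497.

[9] S. B. Korada and R. Urbanke, IEEE Trans. Inf. Theory **56**, 1751 (2010).

[10] W. Krauth and M. Mézard, J. Phys. France **50**, 3057 (1989); H. Huang and Y. Kabashima, Phys. Rev. E **90**, 052813 (2014).

[11] D. Gamarnik, E. C. Kızıldağ, W. Perkins and C. Xu, *Algorithms and barriers in the symmetric binary perceptron model*, FOCS (2022).

[12] S. Gong, B. Huang, S. Li and M. Sellke, arXiv:2604.00328.

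[13] B. Huang and M. Sellke, *Tight Lipschitz hardness for optimizing mean field spin glasses*, Commun. Pure Appl. Math. **78** (2025); *Algorithmic threshold for multi-species spherical spin glasses*, arXiv:2303.12172.

[14] B. Huang, M. Sellke and N. Sun, *Algorithmic threshold for high-dimensional projection pursuit I: general theory*, arXiv:2608.29416.

[15] A. Montanari and K. Zhou, arXiv:2406.02970.

[16] A. Montanari, *Optimization of the Sherrington–Kirkpatrick Hamiltonian*, FOCS (2019).

[17] R. Eldan, Geom. Funct. Anal. **23**, 532 (2013); A. El Alaoui, A. Montanari and M. Sellke, *Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization*, FOCS (2022).

[18] S. Kudekar, T. Richardson and R. Urbanke, arXiv:1201.2999; V. Aref, N. Macris and M. Vuffray, IEEE Trans. Inf. Theory **61**, 3954 (2015).

[19] G. Kindler and R. O'Donnell, *Gaussian noise sensitivity and Fourier tails*, CCC (2012).

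[20] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chaps. 9 and 10.

[21] R. Latała and K. Oleszkiewicz, *Between Sobolev and Poincaré*, Lecture Notes in Math. **1745**, 147 (2000).

[22] Y. Gordon, Israel J. Math. **50**, 265 (1985); Lecture Notes in Math. **1317**, 84 (1988).

[23] C. Villani, *Optimal Transport: Old and New* (Springer, 2009).

[24] M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996). Its use in Lemma 7 plays the role of the uniform concentration argument of E. Subag, arXiv:1804.10576.

[25] A. Javanmard and A. Montanari, arXiv:1211.5164, Theorem 1.

[26] C. Gerbelot and R. Berthier, arXiv:2109.11905, Theorem 1 and Sec. 3.3.

[27] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions* (Springer, 2000).

[28] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).
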